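# Convex Optimization and Online Learning in Linear Memory: Quasi-polynomial Query Complexity via Random Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods, and the online learners that attain fast rates for exp-concave losses, store a $d\times d$ matrix. Gradient descent stores one vector, but needs $1/\varepsilon^2$ queries to reach accuracy $\varepsilon$. Woodworth and Srebro (2019) asked whether this query bound can be improved without more memory. We show that it can. A Lipschitz convex function on the unit ball can be minimized with $O(d\log(d/\varepsilon))$ bits and $(d\log(1/\varepsilon))^{O(\log\log(1/\varepsilon))}$ function evaluations. This separates convex optimization from the feasibility problem, where gradient descent is essentially optimal at this memory. It also gives a linear-memory online learner with dynamic regret $(d\log T)^{O(\log\log T)}$ per change of the loss. The main idea is that two well-chosen vectors suffice to regenerate an entire preconditioner from the oracle.

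## 1 Introduction

In online convex optimization (OCO), a learner chooses $w_t\in\mathbb R^d$ in round $t$ and then pays a convex loss $f_t(w_t)$. In a changing environment, performance is measured by the dynamic regret (Zinkevich, 2003),

$$\text{D-Reg}_T=\sum_{t=1}^T f_t(w_t)-\sum_{t=1}^T f_t(u_t).$$

If the comparators $u_t$ have path length $P_T$, gradient methods achieve $O(\sqrt{T(1+P_T)})$ (Zhang et al., 2018). For exp-concave losses, Baby and Wang (2021) obtained the faster rate $T^{1/3}P_T^{2/3}$. Zhang, Zhao and Sugiyama (2025) reduced its dimension factor to $d$ by mixing Gaussians, and left the design of cheaper methods as future work. The factor has since dropped to $d^{2/3}$ (Wang et al., 2026) and to the optimal $d^{1/3}$ (Li et al., 2026).

All of these fast methods keep at least a $d\times d$ matrix that records the geometry of the losses. Whether such a matrix is needed has been open even when the loss never changes. That case is convex optimization with limited memory, posed as an open problem by Woodworth and Srebro (2019). One of their questions is whether any method with the memory of gradient descent uses fewer queries.

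The available evidence suggested a negative answer. Marsden et al. (2022) proved that optimal query complexity requires superlinear memory. For the closely related feasibility problem, Blanchard (2024) proved that nearly linear memory forces $\varepsilon^{-2+o(1)}$ queries when $e^{-d^{o(1)}}\le\varepsilon\le1/\sqrt d$.

**Table 1.** Minimizing a 1-Lipschitz convex function on the unit ball to small accuracy $\varepsilon\le1/\sqrt d$.

| Method | Memory (bits) | Queries |
|---|---|---|
| Subgradient descent | $O(d\log\frac1\varepsilon)$ | $O(\varepsilon^{-2})$ |
| Cutting planes (Vaidya, 1996) | $O(d^2\log\frac1\varepsilon)$ | $O(d\log\frac1\varepsilon)$ |
| Blanchard et al. (2023b) | $O(d\log\frac1\varepsilon)$ | $(O(\log\frac1\varepsilon))^d$ |
| **Theorem 1** | $O(d\log\frac1\varepsilon)$ | $(d\log\frac1\varepsilon)^{O(\log\log\frac1\varepsilon)}$ |

**Our Results.** We answer the question positively. Section 3 gives an algorithm with the memory of gradient descent and quasi-polynomial query complexity. For $\varepsilon=d^{-k}$ with fixed $k\ge2$, it makes $d^{O(\log k)}$ queries, against $d^{2k}$ for gradient descent. It makes $\varepsilon^{-o(1)}$ queries whenever $\varepsilon=d^{-\omega(1)}$. Hence Blanchard's lower bound does not extend to convex optimization.

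Section 4 applies the method to piecewise-stationary OCO. With $O(d\log(dT))$ bits, the dynamic regret is $(d\log T)^{O(\log\log T)}$ per change of the loss, with no curvature assumption.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|z\|_M^2=z^\top Mz$. The second difference of a convex function $\varphi$ at $y$ is

$$S_{\varphi,y}(u)=\varphi(y+u)+\varphi(y-u)-2\varphi(y).$$

It is convex, even and nonnegative in $u$, and vanishes at $0$.

Fix the target accuracy $\varepsilon\le1/2$ and set

$$L=\lceil\log_2(2d/\varepsilon)\rceil,\qquad D=\max\{D_0,dL\}.$$

Here $D_0$ is a large absolute integer. All implied constants are absolute, and we absorb them into powers of $D$.

### 2.1 Memory Model

**Definition 1** (Woodworth and Srebro, 2019). An algorithm with $s$ bits of memory keeps a state in $\{0,1\}^s$ between queries. Its next query and its output are arbitrary functions of the state. Its next state is an arbitrary function of the state, the oracle's answer and fresh randomness.

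We use four conventions.

- Random draws come from a read-only tape and can be read again. Appendix A.5 removes the tape.
- An *evaluation at precision $b$* takes a point with $b$-bit dyadic coordinates and returns the function value to within $2^{-b}$. Repeating a request gives the same answer. Our functions are Lipschitz where we evaluate them, so real arguments can be rounded.
- An *implicit matrix* is a fixed dyadic matrix whose entries are recomputed on request from a stored description, the tape and evaluations.
- A routine that exceeds its budget aborts, so resource bounds hold even when it fails.

### 2.2 Rounding a Norm

**Definition 2.** A norm $N$ has *distortion $R$* if $\|z\|/R\le N(z)\le\|z\|$ for all $z$. A *rounding* of $N$ is a matrix $A$ such that $z\mapsto N(Az)$ has distortion $D^2$.

Appendix B records three standard tools that work in linear memory: a finite-difference gradient estimate, which we call a *probe* (Lemma 6), low-accuracy minimization (Lemma 7), and exact linear algebra on implicit matrices (Lemma 8).

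## 3 Proposed Method for Convex Optimization

### 3.1 Problem Setup

**Assumption 1.** The function $f:\mathbb B\to[-1,1]$ is convex and 1-Lipschitz. A query at $x$ returns $f(x)$.

**Theorem 1.** Under Assumption 1, a randomized algorithm with $O(dL)$ bits of memory makes

$$(dL)^{O\left(1+\log\frac{L}{\log_2(2d)}\right)}$$

queries and, with probability at least $2/3$, returns $x\in\mathbb B$ with $f(x)\le\min f+\varepsilon$.

By a packing argument, $\Omega(d\log(1/\varepsilon))$ bits are needed just to name the output. The memory bound is therefore optimal for $\varepsilon\le1/\sqrt d$.

### 3.2 Generic Framework

Minimization reduces to rounding, and rounding lowers the distortion in steps.

> **Algorithm 1: Round$(N,R)$**
> 1. If $R\le D^2$, return the identity.
> 2. Use Lemma 2 to find an implicit matrix $A$ such that $N\circ A$ has distortion $R^{1-c}$.
> 3. Return the implicit product $A\cdot\text{Round}(N\circ A,R^{1-c})$.

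To count resources, consider a routine that calls Round. Let $b$ bound the precision used by those calls and the bit length of the entries they return. We say that the routine is *cheap at scale $R$* if:

- it makes $(Db)^{O(1)}$ evaluations, calls to Round and requests for matrix entries;
- it serves each evaluation requested by a call using $(Db)^{O(1)}$ evaluations of its own input;
- its evaluations have precision $b+O(\log R)$;
- it keeps only one call, or that call's output, alive at a time, and uses $O(d(b+\log R))$ further bits.

**Lemma 1.** Let $(\varepsilon/D)^{O(1)}\le\varepsilon'\le1/2$, and suppose each call to Round fails with probability at most $D^{-10}$. A routine Minimize finds an $\varepsilon'$-optimal point of any function satisfying Assumption 1 with probability at least $1-1/D$. It is cheap at scale $D/\varepsilon'$, and its calls have distortion $(D/\varepsilon')^{O(1)}$.

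**Lemma 2.** There is an absolute $c>0$ with the following property. Let $D^2<R\le(D/\varepsilon)^{O(1)}$, and suppose Round fails with probability at most $D^{-10}$ at distortions up to $R^{1-c}$. Then line 2 of Algorithm 1 can be performed with failure probability at most $R^{-6}$, by a routine that is cheap at scale $R$ and whose calls have distortion at most $R^{1-c}$.

The description of $A$ takes $O(d\log R)$ bits. Each entry has $O(\log R)$ bits and is computed in $O(d\log R)$ memory from $D^{O(1)}$ evaluations of $N$ at precision $O(\log R)$, with no call to Round.

Each level of the recursion thus multiplies the query cost by $D^{O(1)}$ and shrinks $\log R$ by a constant factor. The memory costs form a geometric series.

The hard case of Lemma 2 is large $R$. We need many gradients of $N$ that together detect every direction in which $N$ is large, and we cannot store them. Algorithm 2 stores two vectors from which they can be queried again. It takes a parameter $\rho\ge D^{50}$ and uses

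$$n=D^{41},\quad w=D^{37},\quad m=D^{44},\quad\mu=\rho^{-2},\quad\delta=\rho^{-8},\quad\gamma(\xi)\propto e^{-\|\xi\|}.$$

> **Algorithm 2: Locate$(N,R,\rho)$**
> 1. Compute a rounding $A_1$ of $N_\rho(z)=N(z)+\|z\|/\rho$. Draw $\zeta\sim\gamma$ and set $g=wA_1^{-\top}\zeta$. Discard $A_1$. Abort if $\|g\|>2n$.
> 2. Draw $\xi_1,\dots,\xi_n\sim\gamma$. Use Minimize to find $\hat x$ within $\rho^{-12}$ of the minimizer of
> $$\textstyle\sum_i N(x+\xi_i)+\frac{n\mu}2\|x\|^2-\langle g,x\rangle.$$
> 3. Compute a rounding $A_2$ of the norm with unit ball
> $$\textstyle\hat{\mathcal E}=\{u:\sum_iS_{N,\hat x+\xi_i}(u)+n\mu\|u\|^2\le\delta\}.$$
> Draw $\zeta'\sim\mathcal N(0,I)$ and set $v=D^4A_2\zeta'$. Discard $A_2$.
> 4. Draw $\xi'_1,\dots,\xi'_m\sim\gamma$. Let $h_1,\dots,h_{m+2n}$ be probes of $N$, with accuracy $R^{-8}$, at the points $\hat x+\xi'_j$ and $\hat x+\xi_i\pm v$. Keep only $\hat x$ and $v$.

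The vectors $g$ and $v$ are stored to accuracy $\rho^{-14}$. Each $h_j$ can be recomputed from $\hat x$, $v$ and the tape with $d+1$ evaluations.

**Lemma 3.** Let $N$ have distortion $R$ and let $D^{50}\le\rho\le R^{1/22}$. Suppose each of the three calls in Algorithm 2 fails with probability at most $1/D$. Then, with probability at least $1/2$,

$$N(z)\le\frac{D^9}{\rho}\|z\|+\rho^{10}\max_j|\langle h_j,z\rangle|\qquad\text{for all }z.\tag{1}$$

### 3.3 Analysis of Algorithm 2

We outline the proof of Lemma 3 here. Appendix A contains complete proofs of all the statements above.

*Proof sketch.* Take $z$ nearly orthogonal to every $h_j$.

**① The tilt creates curvature.** At its minimizer, the randomly tilted objective of line 2 curves along $z$ at least in proportion to $N(z)^2$. It suffices to show that this curvature comes mostly from the weak regularizer.

**② All but $d$ samples are ordinary.** Given the minimizer, $n-d$ of the shifts are essentially independent draws from $\gamma$. The probes at $\hat x+\xi'_j$ capture their gradients, so these terms are flat along $z$.

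**③ Each remaining sample bends in one direction.** The other $d$ samples may lie on rare kinks that independent probes miss. Each is nearly flat on a hyperplane, and the two probes at $\pm v$ reveal the normal of that hyperplane. These terms are therefore flat along $z$ as well.

**Remark 1 (Technical Discussion).** The Jacobian formula for a randomly tilted minimizer is familiar from objective perturbation (Chaudhuri et al., 2011). The split into $d$ determinantal samples and independent ones parallels volume-rescaled sampling (Dereziński et al., 2019). Step ③ is a quantitative relative of the rank-one theorem of Alberti (1993). Our contribution is to use these ideas to address a preconditioner with two vectors, which are found by solving problems of much smaller distortion.

## 4 Extension to Non-stationary Online Learning

### 4.1 Piecewise-stationary Losses

Let $f_1,\dots,f_T$ satisfy Assumption 1 and be fixed in advance, with $T\ge16$. After playing $w_t\in\mathbb B$, the learner may evaluate $f_t$ at one point of its choice. Let $C_T$ be the unknown number of rounds with $f_t\ne f_{t-1}$.

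**Corollary 1.** A learner with $O(d\log(dT))$ bits ensures, for all $u_1,\dots,u_T\in\mathbb B$,

$$\mathbb E[\text{D-Reg}_T]\le(1+C_T)(d\log T)^{O(\log\log T)}.$$

*Proof.* Run Theorem 1 with $\varepsilon=1/T$ for $O(\log T)$ repetitions and keep the best output. This takes $q=(d\log T)^{O(\log\log T)}$ queries and has expected error $O(1/T)$.

Split time into blocks of length $q$. In each block, spend the evaluations on this procedure and play the output of the previous block, or $0$ if there is none. Apart from at most $2C_T+1$ blocks, the loss is constant across a block and its predecessor, and each round contributes $O(1/T)$ in expectation. Each exceptional block contributes at most $2q$. ∎

The path-length bound for gradient methods gives $O(\sqrt{T(1+C_T)})$ in this setting.

### 4.2 More Comparison with Related Work

The lower bound of Marsden et al. (2022) was strengthened by Blanchard et al. (2023a), Chen and Peng (2023) and Menart et al. (2026). Theorem 1 shows that no such bound can exceed a quasi-polynomial once $O(dL)$ bits are allowed.

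Blanchard (2024) and Yu and Blanchard (2026) study feasibility problems. Blanchard's oracle may return any valid cut and may change between iterations. Our method relies on repeatable answers that come from one convex function.

**Limitations.** The query bound is not polynomial, and its constants are far too large for practical use. It improves on gradient descent only for $\varepsilon\le d^{-C}$ with a large constant $C$. Removing the random tape uses a hard-wired table, which Definition 1 permits. Finally, Corollary 1 needs long stationary stretches. It does not give the adversarial $T^{1/3}P_T^{2/3}$ rate in linear memory.

## 5 Conclusion

Convex functions can be minimized with optimal memory and quasi-polynomially many queries, because the oracle can regenerate the matrix that fast methods normally store. The main remaining question is whether polynomially many queries suffice.

## A Omitted Proofs for Section 3

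### A.1 Useful Lemmas

**Lemma 4.** Let $|\cdot|_*$ be a norm, and let $g$ have density $\pi(g)\propto\exp(-|g|_*/w)$. Let $\Phi$ be smooth and strongly convex, and put $x=(\nabla\Phi)^{-1}(g)$. For every smooth convex $\psi$ with $|\nabla\psi|_*\le1$,

$$\mathbb E\det\big(I+w\nabla^2\Phi(x)^{-1}\nabla^2\psi(x)\big)\le e.$$

*Proof.* The density of $x$ is $\pi(\nabla\Phi)\det\nabla^2\Phi$. The map $\nabla\Phi+w\nabla\psi$ is also a diffeomorphism of $\mathbb R^d$, so

$$1=\int\pi(\nabla\Phi+w\nabla\psi)\det(\nabla^2\Phi+w\nabla^2\psi)\ge\frac1e\int\pi(\nabla\Phi)\det(\nabla^2\Phi+w\nabla^2\psi).\qquad∎$$

**Lemma 5.** Let $\varphi$ be smooth and strongly convex on $\mathbb R^2$, let $\delta,\ell>0$, and define

$$\mathcal B=\{y:S_{\varphi,y}(t,\ell)>\delta\text{ for all }t\in\mathbb R\}.$$

Let $\omega>0$ be a continuous weight such that $\omega(y)/\omega(y')\in[1/e,e]$ in both of the following cases:

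- (a) $y'-y=(t,0)$ and $S_{\varphi,y}(t,0)\le\delta$;
- (b) $\partial_1\varphi(y)=\partial_1\varphi(y')$ and $|y_2-y'_2|\le4\ell$.

Then

$$\int_{\mathcal B}\omega\,\partial_{11}\varphi\le2000\,\frac{\ell^2}{\delta}\int\omega\det\nabla^2\varphi.$$

*Proof.* Use the coordinates $(a,s)=(\partial_1\varphi(y),y_2)$, and let $\phi(a,s)=\min_t\{\varphi(t,s)-at\}$. Since $\partial_{ss}\phi=\det\nabla^2\varphi/\partial_{11}\varphi$, we have

$$\partial_{11}\varphi\,dy=da\,ds,\qquad\det\nabla^2\varphi\,dy=\partial_{ss}\phi\,da\,ds.$$

Put $\Delta(a,s)=\phi(a,s+4\ell)+\phi(a,s-4\ell)-2\phi(a,s)\ge0$.

Fix $y\in\mathcal B$, and translate so that $y=0$ and $\varphi(0)=0$. Choose $r>0$ with $\varphi(r,0)+\varphi(-r,0)=\delta$. The open interval $J=(-\varphi(-r,0)/r,\ \varphi(r,0)/r)$ contains $\partial_1\varphi(0)$. Its elements are slopes attained on $[-r,r]\times\{0\}$. By (a), $\omega$ varies by at most a factor $e^2$ on $J$.

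We claim that $\Delta(a,0)>\delta$ for every $a$ in the middle third of $J$. Subtract $at$ from $\varphi$, which gives $\varphi(\pm r,0)\in[\delta/3,2\delta/3]$. Suppose $\Delta(a,0)\le\delta$. The minimizers $p_\pm$ of $\varphi$ on the lines $s=\pm4\ell$ then satisfy $\varphi(p_+)+\varphi(p_-)\le\delta$.

Their midpoint $p$ lies on the first axis and has $\varphi(p)\le\delta/2$. Convexity gives $\|p\|\le3r/2$, and hence $\varphi(-p/3)\le\delta/3$. The vector $u=(p_+-p_-)/8$ has second coordinate $\ell$, and $\pm u=\frac14p_\pm+\frac34(-p/3)$. Therefore $S_{\varphi,0}(u)\le\delta/4+\delta/2$, contradicting $y\in\mathcal B$.

Now fix $s$. Any compact subset of the section of $\mathcal B$ is covered by finitely many such intervals $J$, with each point covered at most twice. By the claim, the section has $\omega$-measure at most $(6e^2/\delta)\int\omega\Delta\,da$.

Finally, $\Delta(a,s)=\int_{-4\ell}^{4\ell}(4\ell-|t|)\,\partial_{ss}\phi(a,s+t)\,dt$. So (b) gives $\iint\omega\Delta\le16e\ell^2\iint\omega\,\partial_{ss}\phi$, and $96e^3<2000$. ∎

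### A.2 Proof of Lemma 3

Call an event *likely* if it has probability $1-O(1/D)$. We intersect a bounded number of likely events. One of them is that the three calls and all the probes succeed. Put $\kappa=\rho^{-9}$ and $\tau=\rho^{-10}$.

**Setup.** Condition on a successful $A_1$. Let $|z|=\|A_1^{-1}z\|$, with dual norm $|g|_*=\|A_1^\top g\|$. Then $N_\rho\le|\cdot|\le D^2N_\rho$, and $g$ has the density $\pi$ of Lemma 4. Since $\mathbb E|g|_*=wd$, it is likely that $|g|_*\le n/(2D^2)$. In that case $\|g\|\le n$ and line 1 does not abort.

For the analysis, let $\tilde N$ be the convolution of $N$ with a smooth even density supported in $\rho^{-30}\mathbb B$. Then $N\le\tilde N\le N+\rho^{-30}$ and $|\nabla\tilde N|_*\le1$. Define

$$F(x)=\sum_i\tilde N(x+\xi_i)+\tfrac{n\mu}2\|x\|^2,\qquad\bar F=\mathbb EF,$$

$$Q(y)=\nabla^2\tilde N(y)+\mu I,\qquad\bar Q(x)=\mathbb E_{\xi\sim\gamma}Q(x+\xi).$$

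Because $\log\gamma$ is 1-Lipschitz,

$$\mu I\preceq\bar Q(x)\preceq2I,\qquad\bar Q(x')\preceq e^{\|x-x'\|}\bar Q(x).\tag{2}$$

The upper bound $2I$ follows by one integration by parts.

From now on $x=(\nabla F)^{-1}(g)$. Strong convexity gives $\|\hat x-x\|\le\rho^{-11}$. Write

$$S_i=S_{\tilde N,x+\xi_i},\qquad S=S_{F,x}=\sum_iS_i+n\mu\|\cdot\|^2,\qquad\mathcal E=\{S\le\delta\}.$$

Note that $\mathcal E\subset\rho^{-3}\mathbb B$. The functions defining $\mathcal E$ and $\hat{\mathcal E}$ differ by at most $8n\rho^{-11}\le\delta$. By convexity, each of the two sets lies in twice the other.

Lastly, a successful probe $h$ taken within $3\rho^{-11}$ of a point $y$ satisfies

$$\tilde N(y+u)\ge\tilde N(y)+\langle h,u\rangle-\tau\qquad\text{for }\|u\|\le2.\tag{3}$$

**Step 1: the law of the samples given the minimizer.** Write $Q_i=Q(x+\xi_i)$. The joint density of $(x,\xi_1,\dots,\xi_n)$ is

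$$p=\pi(\nabla F(x))\det\Big(\sum_iQ_i\Big)\prod_i\gamma(\xi_i).$$

Let $\mathsf D$ be the mixed discriminant, the symmetric $d$-linear form with $\mathsf D(Q,\dots,Q)=\det Q$. On rank-one arguments $a_ia_i^\top$ it equals $\det(a_1,\dots,a_d)^2/d!$. It is therefore nonnegative on positive semidefinite arguments. With $(n)_d=n(n-1)\cdots(n-d+1)$, define

$$p^*=\pi(\nabla\bar F(x))\,\frac{n^d}{(n)_d}\sum_{i_1,\dots,i_d\text{ distinct}}\mathsf D(Q_{i_1},\dots,Q_{i_d})\prod_i\gamma(\xi_i).$$

By multilinearity, $p^*$ is the probability density of the following experiment.

- Draw $x$ with density $\pi(\nabla\bar F)\det\nabla^2\bar F$. This is the law of $(\nabla\bar F)^{-1}(g')$ for $g'\sim\pi$.
- Choose $d$ distinct *special* indices uniformly. Draw their shifts with joint density $\mathsf D(Q_{i_1},\dots,Q_{i_d})\prod_k\gamma(\xi_{i_k})/\det\bar Q(x)$.
- Draw the remaining, *ordinary*, shifts independently from $\gamma$.

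Given $x$, each special shift has marginal density

$$\tfrac1d\operatorname{tr}\big(\bar Q(x)^{-1}Q(x+\xi)\big)\,\gamma(\xi).\tag{4}$$

Expanding the determinant in $p$ and dropping terms with repeated indices gives

$$p\ge p^*\,\frac{(n)_d}{n^d}\exp\big(-|\nabla F(x)-\nabla\bar F(x)|_*/w\big).$$

Under $p^*$ we have $\mathbb E|\nabla F(x)-\nabla\bar F(x)|_*\le2d+\sqrt n$. Indeed, each special term has norm at most 2, and the ordinary terms are independent and centered in a Hilbert norm. The total variation distance between $p$ and $p^*$ is thus at most $d^2/n+(2d+\sqrt n)/w\le1/D$.

The rest of the algorithm depends only on $\xi_1,\dots,\xi_n$, on $g=\nabla F(x)$ and on independent randomness. We may therefore verify likely events under either law.

**Step 2: $\bar Q$ dominates the norm.** We show that it is likely that

$$N(z)^2\le D^9\|z\|^2_{\bar Q(x)}\qquad\text{for all }z.\tag{5}$$

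Work under $p^*$, so that $x$ minimizes $\bar F-\langle g',\cdot\rangle$. Compare $x$ with $0$ and use Jensen's inequality. When $|g'|_*\le n/(2D^2)$, this gives

$$N(x)+\tfrac12(\|x\|/\rho)^2\le d+1+\tfrac12N_\rho(x).$$

Hence $N_\rho(x)\le2d+3$ and $|x|\le3D^3$.

Apply Lemma 4 with $\Phi=\bar F$ and $\psi=(9D^6+|\cdot|^2)^{1/2}$. It gives $\mathbb E\operatorname{tr}(\bar Q^{-1}\nabla^2\psi)\le eD^4$, so it is likely that $\nabla^2\psi(x)\preceq D^5\bar Q(x)$. When $|x|\le3D^3$, we also have $z^\top\nabla^2\psi(x)z\ge|z|^2/(9D^3)$. Since $N\le|\cdot|$, this proves (5).

**Step 3: $\mathcal E$ is small.** We show that it is likely that

$$\|u\|^2_{\bar Q(x)}\le D^7\delta/n=\delta/D^{34}\qquad\text{for all }u\in\mathcal E.\tag{6}$$

Work under $p$ and fix the shifts. Let $F^*$ be the convex conjugate of $F$, so that $x(g)=\nabla F^*(g)$. Lemma 4 with $\Phi=F$ and $\psi=\tilde N*\gamma$, together with $\nabla^2F\succeq n\mu I$, gives

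$$\mathbb E\operatorname{tr}\big(\nabla^2F^*(g)\,\bar Q(x(g))\big)\le e/w+d/n\le4/w.\tag{7}$$

Partition the space of tilts $g$ into cubes of diameter $n\mu$. The map $x(\cdot)$ is $1/(n\mu)$-Lipschitz, so by (2) $\bar Q(x(g))$ varies by at most a factor $e$ on each cube. So does $\pi$, because $|\cdot|_*\le\rho\|\cdot\|$.

On each cube, write the value of $\bar Q(x(g))$ at the center as $\sum_{k\le d}q_kq_k^\top$. Put $\lambda=\sqrt{w\delta/D}$. The probability that $g$ lies within $2\lambda$ of the boundary of its cube is $O(d^{3/2}\lambda/(n\mu))\le1/D$. Outside this event, the segments from $g$ to $g\pm\lambda q_k$ stay inside the cube.

Taylor's formula, a translation within each cube and (7) now give

$$\mathbb E\Big[\sum_kS_{F^*,g}(\lambda q_k);\ g\text{ not near the boundary}\Big]\le4e^2\lambda^2/w=O(\delta/D).$$

So it is likely that every $S_{F^*,g}(\lambda q_k)$ is at most $\delta$.

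Add the Fenchel–Young inequalities for the pairs $(x+u,g+q)$ and $(x-u,g-q)$. This gives $2\langle q,u\rangle\le S(u)+S_{F^*,g}(q)$. Thus $|\langle q_k,u\rangle|\le\delta/\lambda$ on $\mathcal E$, and $\|u\|_{\bar Q(x)}^2\le ed\delta^2/\lambda^2$. This proves (6).

**Step 4: special samples are flat on a hyperplane.** We show that under $p^*$ it is likely that every special index $i$ has a linear hyperplane $P_i$ with

$$S_i\le\delta\quad\text{on }P_i\cap D^{12}\mathcal E.\tag{8}$$

For $d=1$, take $P_i=\{0\}$. Otherwise let $\sigma_2(\cdot)$ denote the second elementary symmetric function of the eigenvalues. For each fixed $\xi$, apply Lemma 4 with $\Phi=\bar F$ and $\psi=\tilde N(\cdot+\xi)$. Since $\mu I\preceq\bar Q$, replacing $\nabla^2\tilde N$ by $Q$ multiplies the determinant by at most $(1+w/n)^d\le e$. Therefore

$$\mathbb E_x\mathbb E_{\xi\sim\gamma}\,\sigma_2\big(\bar Q(x)^{-1}Q(x+\xi)\big)\le e^2(n/w)^2=e^2D^8.\tag{9}$$

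Fix $x$. Let $b_1,\dots,b_d$ be orthogonal eigenvectors of $\bar Q(x)$, scaled so that $\|b_j\|_{\bar Q(x)}=1$. Then $\|b_j\|\le\rho$. Put $\ell^2=\delta/D^9$ and $\varphi=\tilde N+\frac\mu2\|\cdot\|^2$.

We apply Lemma 5 to $\varphi$ on each affine plane with basis $(b_j,b_k)$, with weight $\omega=\gamma(\cdot-x)$. It suffices to check that $\|y-y'\|\le1$ in both cases.

- In case (a), $\mu\|y-y'\|^2\le\delta$.
- In case (b), $y$ and $y'$ minimize the same tilt of $\varphi$ on parallel lines at distance $r\le4\ell\rho\le4\rho^{-3}$. The two restrictions are $\mu$-strongly convex and, up to a constant, differ by at most $r$. Hence $\|y-y'\|\le r+\sqrt{2r/\mu}\le1$.

Call $y$ *$j$-good* if, for every $k\ne j$, some vector $u_k=t_kb_j+\ell b_k$ has $S_{\varphi,y}(u_k)\le\delta$. The density (4) equals $\frac1d\sum_jb_j^\top Qb_j\,\gamma$. Integrate Lemma 5 over parallel planes and sum over $j\ne k$. A special point $x+\xi_i$ is then $j$-good for no $j$ with probability at most

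$$\frac{4000\,\ell^2}{d\,\delta}\,\mathbb E_{\xi\sim\gamma}\,\sigma_2\big(\bar Q(x)^{-1}Q(x+\xi)\big).$$

By (9), it is likely that each special point is $j$-good for some $j$.

In that case let $P_i$ be the span of its vectors $u_k$. Any $u=\sum_k\alpha_ku_k$ has $\|u\|_{\bar Q(x)}\ge\ell\|\alpha\|_1/\sqrt d$. By convexity, $S_i(u)\le\delta$ for all $u\in P_i$ with $\|u\|_{\bar Q(x)}\le\sqrt\delta/D^5$. Together with (6), this proves (8).

For the next two steps, call $z$ *undetected* if $z\in\mathcal E$ and $\max_j|\langle h_j,z\rangle|\le\tau$.

**Step 5: special samples are flat along undetected vectors.** For a special index $i$, let $a_i$ be a linear functional with kernel $P_i$ and maximum 1 on $\mathcal E$. We have $\frac12A_2\mathbb B\subset\mathcal E\subset2D^2A_2\mathbb B$. So, given the earlier draws, $a_i(v)$ is a centered Gaussian with standard deviation at least $D^2/2$. It is likely that $v\in D^5\mathcal E$ and that $|a_i(v)|\ge2$ for all $d$ special indices.

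Fix such an $i$. Let $k$ be the probe at $\hat x+\xi_i+v$ minus the probe at $\hat x+\xi_i-v$. By (3),

$$S_i(u)\ge S_i(v)+\langle k,u-v\rangle-2\tau\qquad\text{for }\|u\|\le1.$$

Put $\beta=\langle k,v\rangle+2\tau$. Taking $u=0$ gives $0\le S_i(v)\le\beta$. Taking $u\in P_i\cap D^{12}\mathcal E$ and using (8) gives $|\langle k,u\rangle|\le\delta+\beta$.

Let $z$ be undetected. Write $z=\theta v+u$ with $\theta=a_i(z)/a_i(v)$. Then $|\theta|\le1/2$ and $u\in P_i\cap D^5\mathcal E$. By convexity and (8),

$$S_i(z)\le\tfrac12S_i(2\theta v)+\tfrac12S_i(2u)\le\tfrac12S_i(2\theta v)+D^{-7}\delta.$$

If $|\theta|\le2D^{-7}$, then $2\theta v\in4D^{-2}\mathcal E$, so $\frac12S_i(2\theta v)\le2D^{-2}\delta$.

If $|\theta|>2D^{-7}$, we use $\theta\beta=\langle k,z\rangle-\langle k,u\rangle+2\theta\tau$ to get

$$|\theta|\beta\le3\tau+D^{-7}(\delta+\beta)\le3\tau+D^{-7}\delta+\tfrac12|\theta|\beta.$$

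Hence $\frac12S_i(2\theta v)\le|\theta|\beta\le6\tau+2D^{-7}\delta$.

In both cases $S_i(z)\le3\delta/D^2$. The special samples therefore contribute at most $\delta/4$ to $S(z)$.

**Step 6: ordinary samples are flat along undetected vectors.** At a cost of $m\rho^{-11}$ in total variation, we may assume that $h_1,\dots,h_m$ are probes at $x+\xi'_j$. They are then i.i.d. given $x$, and independent of the ordinary shifts. Let

$$M_0=\kappa^2I+\sum_{j\le m}h_jh_j^\top.$$

For one more independent probe $h$ of this kind, $h^\top M_0^{-1}h>1$ holds exactly when $h^\top(M_0+hh^\top)^{-1}h>1/2$. The $m+1$ quantities of the latter form are exchangeable and sum to at most $d$. So this event has probability at most $2d/m$.

Let $z_1,\dots,z_d$ be the columns of $\kappa M_0^{-1/2}$, so $\|z_k\|\le1$. For the analysis, consider probes at $x+\xi_i\pm z_k$ for all ordinary $i$ and all $k$. Given $x$ and $M_0$, the law of each is at most $e$ times the law of $h$. Since $nd^2/m\le1/D$, it is likely that they all succeed and satisfy $h^\top M_0^{-1}h\le1$. Then (3) gives $S_i(z_k)\le2\kappa+2\tau\le3\kappa$.

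An undetected $z$ has $\|z\|_{M_0}^2\le\kappa^2\rho^{-6}+m\tau^2\le\kappa^2/d$. It therefore lies in the convex hull of the vectors $\pm z_k$. The ordinary samples contribute at most $3n\kappa\le\delta/4$ to $S(z)$.

**Combining the results.** Inequality (1) is homogeneous, so scale $z\neq0$ to have $S(z)=\delta$. Then $N(z)\le\|z\|\le1$. If $\max_j|\langle h_j,z\rangle|>\tau$, the second term of (1) suffices.

Otherwise $z$ is undetected, and Steps 5 and 6 give $n\mu\|z\|^2\ge\delta/2$. By (5) and (6),

$$N(z)^2\le D^{16}\delta/n\le2D^{16}\|z\|^2/\rho^2.$$

So the first term of (1) suffices. ∎

### A.3 Proof of Lemma 1

Let $f$ be the input. Define $G(x)=t\,(f(x/t)+2)$ with $t=\max\{1,\|x\|\}$. The perspective $t(f(x/t)+2)$ is jointly convex and nondecreasing in $t$, so $G$ is convex on $\mathbb R^d$. It is 5-Lipschitz, with $G(x)\ge\|x\|$ and $G(x)\ge f(x/t)+2$. It suffices to minimize $G$.

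We work in stages, starting at $x_0=0$. A stage chooses a dyadic level $\theta$ with $\theta-G(x_0)\in[\varepsilon'/D^6,2\varepsilon'/D^6]$ and considers $K=\{G\le\theta\}\subset4\mathbb B$.

**Centering.** We maintain a center $o$, initially $x_0$. Its *margin* is $\theta-G(o)$, which we will show stays above $(\varepsilon'/D)^{O(1)}$.

Let $p_o$ be the gauge of $K-o$. The norm $N_o(u)=\max\{p_o(u),p_o(-u)\}$ has unit ball $K_o=(K-o)\cap(o-K)$. The margin bound has two consequences. First, a known multiple of $N_o$ has distortion $(D/\varepsilon')^{O(1)}$. Second, bisection evaluates $p_o$ with a precision overhead of $O(\log(D/\varepsilon'))$, because an error $\eta$ in $G$ changes the gauge by a relative amount $O(\eta/\text{margin})$.

Compute a rounding $A$ of $N_o$. Then $z\mapsto p_o(Az)$ is 1-Lipschitz. Use Lemma 7 to minimize it on each facet of $[-1,1]^d$ to accuracy $D^{-5}$. There are two outcomes:

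1. We find $z$ with $\|z\|_\infty=1$ and $p_o(Az)\le D^{-4}$.
2. We certify $p_o(Az)\ge\|z\|_\infty/(2D^4)$ for all $z$, so that $o+A\mathbb B\subset K\subset o+D^5A\mathbb B$.

In outcome 1, put $u=D^4Az$. Then $o+u\in K$ and $N_o(u)\ge D^2$. Move the center to $o'=o+u/(4d)$ and repeat. By convexity,

$$K_{o'}\supset\big(1-\tfrac1{2d}\big)K_o+\tfrac1{4d}[-u,u].$$

Every chord of $K_o$ parallel to $u$ has length at most $2\|u\|/N_o(u)$. Hence

$$\operatorname{vol}K_{o'}\ge\tfrac12\big(1+\tfrac{N_o(u)}{4d}\big)\operatorname{vol}K_o\ge4\operatorname{vol}K_o.$$

The move multiplies the margin by at least $1-1/(4d)$. Round $o'$ to $O(\log(D/\varepsilon'))$ bits, so that the volume still doubles and the margin is multiplied by at least $1-1/(2d)$.

Initially $K_o$ contains a ball of radius $\varepsilon'/(5D^6)$, and it always lies in $8\mathbb B$. Outcome 2 therefore occurs within $O(d\log(D/\varepsilon'))$ moves. This also proves the margin bound.

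**Descent.** Let $\Delta=\theta-\min G$. In outcome 2, the function $z\mapsto G(o+Az)$ takes values in $[\min G,\theta]$ on $\mathbb B$. It is therefore $4\Delta$-Lipschitz on $\frac34\mathbb B$. Moving from $o$ toward a minimizer of $G$ shows that its minimum on $\frac12\mathbb B$ is at most $\theta-\Delta/(2D^5)$.

Apply Lemma 7, trying every power of two in $[\varepsilon'/D^6,8]$ as a bound on $\Delta$ and keeping the best result. We obtain a new $x_0$ with

$$G(x_0)-\min G\le\big(1-\tfrac1{4D^5}\big)\Delta.$$

After $O(D^5\log(2/\varepsilon'))$ stages, the error is at most $\varepsilon'$.

There are at most $D^8$ calls to Round, each discarded before the next. There are at most $D^{10}$ uses of Lemma 7, which we run with failure probability $D^{-12}$. The total failure probability is at most $1/D$. Outside its calls the routine stores $O(1)$ vectors, so it is cheap. ∎

### A.4 Proof of Lemma 2

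Consider first the calls in Algorithm 2. After scaling, the norm $N_\rho$ has distortion $2\rho$. Also $\rho^{-9}\mathbb B\subset\hat{\mathcal E}\subset\mathbb B$. The objective in line 2 is $n\mu$-strongly convex and has its minimizer in $3\rho^2\mathbb B$, where it is $O(n)$-Lipschitz. After rescaling, line 2 is an instance of Lemma 1 with $\varepsilon'=\rho^{-O(1)}$.

All resulting calls to Round thus have distortion at most $\rho^{C_0}$, for an absolute $C_0\ge11$. Set $\rho=R^{1/(2C_0)}$ and $c=1/(8C_0)$. These distortions are then at most $\sqrt R$.

**Case 1: $\rho\ge D^{50}$.** Run Algorithm 2, using Lemma 8 to compute $g$, and define

$$M=\lceil R\rceil^{-2}I+\sum_jh_jh_j^\top.$$

A successful probe satisfies $|\langle h_j,z\rangle|\le N(z)+\|z\|/R\le2N(z)$. So if all probes succeed, then $\|z\|_M\le D^{23}N(z)$. If (1) holds, then also $N(z)\le2D^9(R/\rho)\|z\|_M$.

Lemma 8 gives an implicit matrix $U$ with $\frac12\|z\|\le\|Uz\|_M\le2\|z\|$. Evaluate $N$ on the columns of $U$ to within 1, and accept if every value is at most $5D^9R/\rho$. Otherwise discard everything and retry, for at most $\lceil7\log_2R\rceil$ attempts.

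By Lemma 3, each attempt is accepted with probability at least $1/2$. There are at most $R$ distinct probes over all attempts. So, with probability at least $1-R^{-6}$, some attempt is accepted and every probe succeeds. Then

$$\frac{\|z\|}{2D^{23}}\le N(Uz)\le6D^{10}\frac R\rho\|z\|.$$

Dividing $U$ by a power of two gives $A$ with distortion at most $24D^{33}R/\rho\le R\rho^{-1/4}=R^{1-c}$. Its description consists of $\hat x$, $v$ and a tape position. Lemmas 6 and 8 give the stated cost of computing an entry.

**Case 2: $\rho<D^{50}$.** Now $R=D^{O(1)}$, so each entry may cost $R^{O(1)}$ evaluations. Let

$$\Pi(y)=\arg\min_u\big\{\|u-y\|^2+R\,N(u)^2\big\},\qquad X=\mathbb E[\Pi(\zeta)\zeta^\top],\quad\zeta\sim\mathcal N(0,I).$$

The proximal map $\Pi$ is the Lipschitz gradient of a convex function. By Gaussian integration by parts, $X=\mathbb E\nabla\Pi(\zeta)$ is symmetric and positive semidefinite.

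Comparing with $u=0$ gives $N(\Pi(y))\le\|y\|/\sqrt R$. The optimality condition then gives $|\langle y-\Pi(y),z\rangle|\le\sqrt R\,\|y\|N(z)$. By Cauchy–Schwarz and the symmetry of $X$,

$$N(Xu)\le\sqrt{d/R}\,\|u\|,\qquad\|(I-X)z\|\le\sqrt{Rd}\,N(z).$$

Let $A_0=I+\sqrt{R/d}\,X$. Then $N(A_0u)\le2\|u\|$, and

$$\|A_0^{-1}z\|\le\|A_0^{-1}Xz\|+\|(I-X)z\|\le2\sqrt{Rd}\,N(z).$$

Estimate $X$ from $R^{O(1)}$ Gaussian vectors on the tape, ignoring any of norm above $R$. Compute each $\Pi(\zeta)$ to accuracy $R^{-O(1)}$ by Lemma 7 and strong convexity. By Chebyshev's inequality and a union bound, we obtain an implicit $\hat A_0$ with $\|\hat A_0-A_0\|\le1/(10R)$, with probability at least $1-R^{-6}$.

Then $A=\hat A_0/4$ gives distortion $12\sqrt{Rd}\le12R^{3/4}\le R^{1-c}$. No call to Round is needed. ∎

### A.5 Proof of Theorem 1

**Correctness.** We show by induction on $R$ that Round fails with probability at most $D^{-10}$. Its main chain has at most $D$ steps. By the induction hypothesis, Lemma 2 applies to each step, and each fails with probability at most $(D^2)^{-6}$. This completes the induction.

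Lemma 1 with $\varepsilon'=\varepsilon/2$ now gives an algorithm that succeeds with probability at least $0.9$. All distortions are at most $R_0=(D/\varepsilon)^{O(1)}=2^{O(L)}$.

**Resources.** Consider running Round at distortion $R$, or computing one entry of its output. Let $b(R)$ bound the precision and entry length, $s(R)$ the memory, and $q(R)$ the number of evaluations.

The calls inside line 2 of Algorithm 1 finish before line 3 begins, so only one recursive call is alive at a time. An evaluation of $N\circ A$ needs $d^2$ entries of $A$ and one evaluation of $N$. With $R'=R^{1-c}$, Lemma 2 therefore gives

$$b(R)\le b(R')+O(\log R),$$

$$s(R)\le s(R')+O\big(d\,(b(R)+\log R)\big),$$

$$q(R)\le(D\,b(R))^{O(1)}\,q(R').$$

The values of $\log R$ decay geometrically. Hence $b(R_0)=O(L)$ and $s(R_0)=O(dL)$. The recursion depth is $O(1+\log(L/\log_2(2d)))$, which gives the query bound.

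**Removing the tape.** We follow Newman (1991). The algorithm queries and outputs points of a fixed set $\mathcal X\subset\mathbb B$ of size $2^{O(dL)}$, and reads each value rounded to $O(L)$ bits. We may assume that $\mathcal X$ contains an $\varepsilon/10$-net and that the rounding step is at most $\varepsilon/10$.

For a fixed tape, the run depends on $f$ only through its table of rounded values on $\mathcal X$. There are at most $2^{O(L|\mathcal X|)}$ tables. Choose one admissible function for each table that occurs. A point of $\mathcal X$ that is $\varepsilon/2$-optimal for this function is $\varepsilon$-optimal for every admissible function with the same table.

Draw $O(L|\mathcal X|)$ independent tapes. By Hoeffding's inequality and a union bound, some such list has at least two thirds of its tapes succeed on every table. Hard-wire this list, and let the algorithm store a uniformly random index into it. The index takes $O(dL)$ bits. ∎

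## B Technical Lemmas

The first lemma follows the finite-difference argument of Lee et al. (2018).

**Lemma 6 (Probe with accuracy $\eta$).** Let $G$ be convex and 1-Lipschitz on $y+2\eta\mathbb B$, with $\eta<1$. From $d+1$ evaluations with error $(\eta/2d)^{O(1)}$, one can compute a vector $h$ with the following property. With probability at least $1-\eta$, we have $\|h-\nabla G(y')\|\le\eta$ for some $y'$ with $\|y'-y\|\le\eta$.

*Proof.* Let $r=\eta/\sqrt d$ and $s=r\eta^2/(2d)$, and draw $y'$ uniformly from $y+[-r,r]^d$. The quotient $(G(y'+se_k)-G(y'))/s$ lies between $\partial_kG(y')$ and $\partial_kG(y'+se_k)$. The expectations of these two derivatives differ by at most $s/r$.

The vector of quotients therefore has expected error at most $ds/r=\eta^2/2$. By Markov's inequality, its error is at most $\eta/2$ with probability at least $1-\eta$. Rounding adds at most $\eta/2$. ∎

**Lemma 7.** Let $k\ge2$, let $\mathcal C\subset\mathbb B$ be a ball or a box, and let $G$ be convex and 1-Lipschitz on $\mathcal C+\mathbb B/k$. With probability at least $1-1/k$, a $1/k$-optimal point of $\mathcal C$ can be found using $O(d\log(dk))$ bits and $(dk)^{O(1)}$ evaluations at precision $O(\log(dk))$.

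*Proof.* Run $J=O(k^2)$ projected subgradient steps of size $1/\sqrt J$, using probes with accuracy $\eta=(dk)^{-C}$. Round the iterates to accuracy $\eta$ and return their average. Each successful probe is an $O(\eta)$-subgradient on $\mathcal C$. The usual telescoping sum bounds the error by $O(1/\sqrt J+\eta\sqrt J)$, and the failure probability is at most $J\eta$. ∎

The last lemma uses modular arithmetic to save space, as do the faster algorithms of Liu et al. (2025).

**Lemma 8.** Let an implicit $d\times d$ matrix $M$ have $b$-bit rational entries with a common denominator, where $b\ge\log_2(2d)$. Each of the following can be computed with $(db)^{O(1)}$ entry requests and $O(db)$ bits:

1. the determinant of $M$, and any entry of $M^{-1}$ when $M$ is invertible;
2. when $M\succ0$ has eigenvalues in $[2^{-O(b)},2^{O(b)}]$, any entry of a fixed dyadic matrix $U$ with $O(b)$-bit entries and $\frac12\|z\|\le\|Uz\|_M\le2\|z\|$.

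*Proof.* Clear denominators. Modulo a prime $p>d$, compute $\operatorname{tr}M^k$ for $k\le d$ by repeatedly multiplying basis vectors by $M$. This needs $O(d)$ field elements. Newton's identities then give $\det M$ modulo $p$.

The determinant has $O(db)$ bits. Chinese remaindering over the first $O(db)$ primes above $d$, one prime at a time, recovers it. Cramer's rule gives the entries of the inverse.

For the second part, let $M_j$ be the leading $j\times j$ block of $M$. The upper triangular matrix with entries $(M_j^{-1})_{ij}/\sqrt{(M_j^{-1})_{jj}}$ for $i\le j$ has $M$-orthonormal columns. Rounding its entries to $O(b)$ bits gives $U$. ∎
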